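# A rate-optimal plug-in bandwidth selector for local linear quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract** The plug-in bandwidth of Conde-Amboage and Sánchez-Sellero (TEST 28:423–450, 2019) has relative error of order $n^{-2/7}$, or $n^{-5/14}$ with an ideal pilot bandwidth. We determine the best possible rate. The target minimizes the exact mean integrated squared error of the local linear quantile estimator (truncated at $\pm n$), for a non-constant polynomial kernel and a smooth weight vanishing near the boundary. We assume that the quantile function has $\beta\ge4$ derivatives and nonzero curvature, and that near the quantile the error density is positive and has $s\ge2$ derivatives. The design density and the joint density of covariate and error must have $\min(s,3)$ derivatives. The minimax relative error is then of exact order $n^{-s/(2s+1)}+n^{-4(\beta-2)/(4\beta+1)}$, and an explicit plug-in rule attains it. This rate is never slower than $n^{-2/5}$ and never reaches $n^{-1/2}$, because of the sparsity. The main tool is a second-order expansion of the exact error criterion.

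**Keywords** Quantile regression · Bandwidth · Minimax rate · Edgeworth expansion

**Mathematics Subject Classification** 62G08 · 62G20

## 1 Introduction

A smoothed conditional quantile depends heavily on its bandwidth, so it is natural to ask how accurately the best bandwidth can be learned from the data. We study this question in the model

$$Y=q(X)+\varepsilon,\qquad \mathbb P(\varepsilon\le0\mid X)=\tau,$$

where $\tau\in(0,1)$ is fixed and $X$ has a density $g$ on $[0,1]$. Let $p(x,e)$ be the density of $(X,\varepsilon)$. The symbols $p,p_x,p_{xx},p_e$ without arguments denote this density and its partial derivatives at $(x,0)$. Thus $f=p/g$ is the conditional density at the quantile, and $1/f$ is the sparsity.

Given independent copies $(X_i,Y_i)$, $i\le n$, the local linear estimator $\hat q_h(x)$ (Fan et al. 1994; Yu and Jones 1998) is the value of $a_1$ at a minimizer of

$$\sum_{i=1}^n\rho_\tau\big(Y_i-a_1-a_2(X_i-x)\big)K\Big(\frac{X_i-x}{h}\Big),\qquad \rho_\tau(u)=u\,(\tau-\mathbb I(u<0)).$$

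Any measurable choice of minimizer is allowed. We truncate the estimator to $[-n,n]$ so that its moments exist. For a weight $w$, the mean integrated squared error (MISE) is

$$M(h)=\mathbb E\int(\hat q_h-q)^2\,gw .$$

Our target $h_M$ is any point of $\mathcal H_n=[n^{-1/2},n^{-1/10}]$ at which $M$ is within $n^{-2}$ of its infimum over $\mathcal H_n$. Exact minimizers are included.

Put $\mu_j=\int z^jK$ and $R_j=\int z^jK^2$. The curvature and the integrated squared sparsity are

$$\vartheta=\int (q'')^2gw,\qquad S=\int w/f^2 .$$

The usual approximation to $M(h)$ is $A_0h^4+B_0/(nh)$. Its constants and its minimizer are

$$A_0=\tfrac14\mu_2^2\vartheta,\qquad B_0=R_0\tau(1-\tau)S,\qquad h_A=\Big(\frac{B_0}{4nA_0}\Big)^{1/5}.\tag{1}$$

Yu and Jones (1998) obtained a selector by rescaling a mean regression bandwidth, while Abberger (1998) and Li et al. (2021) studied cross-validation. Conde-Amboage and Sánchez-Sellero (2019) estimated both $\vartheta$ and $S$ nonparametrically. They derived the relative rate $n^{-2/7}$, which improves to $n^{-5/14}$ for an ideal pilot bandwidth, and observed that sparsity estimation does not affect these rates. We know of no faster rate, and of no lower bound, for the quantile problem.

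In mean regression, Ruppert et al. (1995) obtained $n^{-2/7}$ and Fan and Huang (1999) obtained $n^{-2/5}$. In density estimation the rate $n^{-1/2}$ is attainable (Hall et al. 1991) and cannot be improved (Hall and Marron 1991).

The aim of this paper is to identify the optimal rate for quantile regression. Under conditions C1–C3 below, which ask for smoothness $\beta\ge4$ of $q$ and $s\ge2$ of the error density, that rate is

$$\delta_n=n^{-s/(2s+1)}+n^{-4(\beta-2)/(4\beta+1)}.\tag{2}$$

The first term comes from the sparsity, and it determines the order whenever $s\le8$ or $\beta\ge17/4$. With four derivatives of $q$, as assumed by Conde-Amboage and Sánchez-Sellero, the rate is $n^{-2/5}$ for $s=2$, $n^{-3/7}$ for $s=3$, and $n^{-8/17}$ for $s\ge8$. Our hypotheses do not contain theirs. We need at least two derivatives of $g$ instead of one, a polynomial kernel, and a weight that removes boundary effects.

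Estimating $h_A$ well is not enough, since its relative distance from $h_M$ can be of order $n^{-2/5}$. Hall et al. (1991) overcame the same obstacle for densities by a second-order correction, and we follow their strategy. The difficulty here is that $\hat q_h$ is not linear in the data, and its Bahadur representation is too coarse for this purpose.

We work instead with the exact density of regression quantiles (Koenker and Bassett 1978), as Portnoy (2012) did for a normal approximation. Related expansions were given by De Angelis et al. (1993) for $L_1$ regression, by Mammen et al. (2019) for moments of kernel quantile estimators, and by Franguridi et al. (2020) for the bias of linear quantile regression. What we add is an expansion of $M$ that is precise enough, also in its dependence on $h$, to locate the minimizer.

The two exponents in (2) are familiar from other problems. The first arises for integrals of a function along a curve in the plane (Chen and Gao 2025). The second arises for integrated squared derivatives (Bickel and Ritov 1988; see also Huang and Fan 1999).

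Section 2 defines the selector and states the results. Section 3 evaluates the correction in an example, and Sect. 4 concludes. The proofs are in the Appendix.

## 2 Proposed selector

Divide the sample into three parts of sizes $n_1,n_2,n_3\ge\lfloor n/3\rfloor$. The first two provide pilot estimators and the third corrects their errors.

Fix an integer $s_0\ge\max(s,3)$. Let $L$ be a $C^\infty$ function supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,s_0$. Write $L_b(u)=L(u/b)/b$. Let $w^*$ be a $C^\infty$ function with compact support in $(0,1)$ that equals one on the support of $w$.

### 2.1 Pilot estimators

1. Let $h_1=(\log n/n)^{1/9}$. For each knot $x_k=kh_1\in[h_1,1-h_1]$, let $\hat P_k$ be a cubic minimizing $\sum\rho_\tau(Y_i-P(X_i))$ over the observations of the first part with $|X_i-x_k|\le h_1$, as in Chaudhuri (1991). Take $\chi\in C^\infty$ supported in $[-1,1]$ with $\sum_{k\in\mathbb Z}\chi(\cdot-k)=1$, and set
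$$\tilde q(x)=\sum_k\chi(x/h_1-k)\hat P_k(x),\qquad\tilde\varepsilon_i=Y_i-\tilde q(X_i).$$

2. Let $h_2=n^{-1/8}$. Summing over the second part, set
$$\tilde g(x)=\frac1{n_2}\sum_iL_{h_2}(x-X_i),\qquad\tilde p(x,e)=\frac1{n_2}\sum_iL_{h_2}(x-X_i)L_{h_2}(e-\tilde\varepsilon_i),$$
and $\tilde f(x)=\tilde p(x,0)/\tilde g(x)$.

3. With $\psi(u)=\tau-\mathbb I(u<0)$, define $T_i=\psi(\tilde\varepsilon_i)/\tilde p(X_i,0)$ for the observations of the third part. To first order, $T_i$ measures the error of $\tilde q$ at $X_i$.

### 2.2 Plug-in rule

All sums in this subsection run over the third part.

*Curvature estimation*

We adapt the orthogonal series construction of Laurent (1996). Let $\beta_*=\min(\beta,17/4)$ and $J=\lceil n^{2/(4\beta_*+1)}\rceil$. Let $\boldsymbol\phi$ be the vector of the $2J+1$ orthonormal trigonometric functions on $[0,1]$ of degree at most $J$. With $\omega_1=\tilde gw$ and $\omega_2=w^*$, put

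$$\boldsymbol\phi_k=(\omega_k\boldsymbol\phi)'',\qquad\mathbf a_{ki}=\int\tilde q\,\boldsymbol\phi_k+T_i\,\boldsymbol\phi_k(X_i),\qquad k=1,2.$$

The vector $\mathbf a_{ki}$ is a nearly unbiased estimator of the Fourier coefficients of $\omega_kq''$. We estimate the curvature by

$$\hat\vartheta=\frac1{n_3(n_3-1)}\sum_{i\ne j}\mathbf a_{1i}^\top\mathbf a_{2j}+\frac1{n_3}\sum_i\tilde q''(X_i)^2w(X_i)-\int(\tilde q'')^2\tilde gw .\tag{3}$$

*Sparsity estimation*

Let $\kappa=w/(\tilde f^3\tilde g)$. For a bandwidth $b$, define

$$\hat S_b=\int\frac w{\tilde f^2}-\frac2{n_3}\sum_i\kappa(X_i)\Big\{L_b(\tilde\varepsilon_i)+\tilde p_e(X_i,0)T_i-\tilde f(X_i)\Big\}.\tag{4}$$

The term containing $T_i$ compensates for evaluating the density along $\tilde q$ instead of $q$.

When $s$ is unknown, $b$ can be chosen by the method of Lepskii (1990). Let $\ell_n=\log\log n$, and let $\mathcal B$ consist of the integer powers of 2 in $[n^{-1/4},1/\log n]$. Define $\hat b$ as the largest $b\in\mathcal B$ such that

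$$|\hat S_b-\hat S_{b'}|\le\ell_n(nb')^{-1/2}\quad\text{for all }b'\in\mathcal B\text{ with }b'\le b.$$

*Second-order correction*

Write $\Delta=\mu_4-\mu_2^2$ and $\bar R=R_0+R_2/\mu_2$, and define three functions of $x$:

$$D_1=\Delta\Big\{\frac{q''}4\Big(\frac{p_{xx}}p-\frac{2p_x^2}{p^2}\Big)-\frac{p_e(q'')^2}{8p}\Big\},$$

$$D_2=\frac{\tau(1-\tau)}{p^2}\Big\{R_2\Big(\frac{g''}2-\frac{2g'p_x}p+\frac{gp_x^2}{p^2}\Big)+\mu_2R_0\,g\Big(\frac{2p_x^2}{p^2}-\frac{p_{xx}}p\Big)\Big\}+\frac{(1-2\tau)(\mu_2R_0-R_2)q''}{2p},$$

$$D_3=\frac{\bar R}2\Big\{\frac{1-2\tau}p-\frac{\tau(1-\tau)gp_e}{p^3}\Big\}.$$

Here $D_1$ and $D_2$ refine the smoothing bias and the variance. The quantity $D_3/(nh)$ is the bias caused by the nonlinearity of the estimator. Set

$$A_1=\mu_2\int q''D_1gw-\frac{\mu_2\mu_4}{24}\int q'''(q''gw)',\qquad B_1=\int(D_2+\mu_2q''D_3)gw,$$

$$\Gamma=\frac{3A_1}{10A_0}+\frac{B_1}{5B_0}.\tag{5}$$

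We estimate $A_0$, $B_0$ and $h_A$ by inserting $\hat\vartheta$ and $\hat S_b$ in (1). We estimate $A_1$ and $B_1$ by inserting $\tilde q,\tilde g,\tilde p$ in their definitions. This gives $\hat h_A$ and $\hat\Gamma$, and the proposed selector is

$$\hat h=\hat h_A\exp(-\hat\Gamma\hat h_A^2).\tag{6}$$

We put $\hat h=n^{-1/5}$ if $\hat\vartheta\le0$, if $\hat S_b\le0$, or if $\tilde g$ or $\tilde p(\cdot,0)$ fails to be positive on the support of $w^*$.

### 2.3 Theoretical performance

Let $\|\cdot\|_r$ be the Hölder norm of order $r$. For integer $r$, it is the largest supremum norm of the derivatives of order at most $r$, which are required to be continuous. Fix $\beta\ge4$, $s\ge2$ and $\Lambda>0$, and put

$$\sigma=\min(s,3),\qquad\gamma_n=n^{-(2+\sigma)/10}.$$

Then $\gamma_n\le n^{-s/(2s+1)}$. For $s\le3$ this follows from $(2+s)(2s+1)-10s=(2s-1)(s-2)$.

- **C1** The kernel $K$ is a symmetric density that vanishes outside $(-1,1)$ and is a positive non-constant polynomial on $(-1,1)$. The weight $w$ is nonnegative, not identically zero, $C^\infty$ and compactly supported in $(0,1)$.
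- **C2** $\|q\|_\beta\le\Lambda$ and $\vartheta\ge1/\Lambda$.
- **C3** $\|g\|_\sigma\le\Lambda$. On the strip $[0,1]\times[-1/\Lambda,1/\Lambda]$ we have $p(x,e)\ge1/\Lambda$, $\|p\|_\sigma\le\Lambda$ and $\sup_x\|p(x,\cdot)\|_s\le\Lambda$.

Condition C1 is assumed throughout. It covers the Epanechnikov, biweight and triweight kernels. We write $\mathcal P=\mathcal P(\beta,s,\Lambda)$ for the class of distributions satisfying C2 and C3. No moments of $Y$ are required.

**Theorem 1** *Uniformly over $\mathcal P$,*

$$h_M=h_A\exp(-\Gamma h_A^2)\,\{1+O(\gamma_n)\}.\tag{7}$$

**Theorem 2** *The selector (6) has the following properties.*

*(a) If $b=n^{-1/(2s+1)}$, then uniformly over $\mathcal P$,*

$$\hat h/h_M-1=O_P(\delta_n),\qquad M(\hat h)/M(h_M)-1=O_P(\delta_n^2),$$

*where $M(\hat h)$ is the deterministic function $M$ evaluated at $\hat h$.*

*(b) If $b=\hat b$, the selector does not depend on $s\in[2,s_0]$, and uniformly over $\mathcal P$,*

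$$\hat h/h_M-1=O_P\big(\delta_n+(\ell_n^2/n)^{s/(2s+1)}\big).$$

*(c) If $b$ is deterministic, $nb\to\infty$ and $nb\,\delta_n^2\to0$, then for each distribution in $\mathcal P$,*

$$\sqrt{n_3b}\,\Big(\frac{\hat h}{h_M}-1\Big)\xrightarrow{d}N\Big(0,\ \frac{4\int L^2}{25S^2}\int\frac{w^2}{gf^5}\Big).$$

The rate in (a) cannot be improved. Call the *reference model* the one in which $q(x)=x^2$, $X$ is uniform, and $\varepsilon$ is an independent normal variable with variance one and $\tau$-quantile zero.

**Theorem 3** *Let $\Lambda$ be so large that $\mathcal P(\beta,s,\Lambda/2)$ contains the reference model. Then, for every $t>0$,*

$$\liminf_{n\to\infty}\ \inf_{\check h}\ \sup_{P\in\mathcal P}P\big(|\check h/h_M-1|>t\delta_n\big)>0,\tag{8}$$

*where the infimum is over all selectors. Moreover, for any $P_0\in\mathcal P(\beta,s,\Lambda/2)$, inequality (8) holds with $n^{-s/(2s+1)}$ in place of $\delta_n$ when the supremum is restricted to distributions with the same $q$ and $g$ as $P_0$.*

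Thus no finite amount of smoothness permits uniformly root-$n$ bandwidth selection, even if the quantile function and the design density are known.

## 3 An example

The correction in (6) is needed in very simple models. Let $X$ be uniform, let $q''$ be a nonzero constant, and let $\varepsilon$ be independent of $X$. For the Epanechnikov kernel, $\mu_2=1/5$, $\mu_4=R_2=3/35$ and $R_0=3/5$. Formula (5) becomes

$$\Gamma=q''\Big\{\frac{(1-2\tau)f}{25\,\tau(1-\tau)}-\frac{12\,p_e}{175\,f}\Big\}.$$

For standard exponential errors, centred at their $\tau$-quantile, $f=1-\tau$ and $p_e=-f$. Hence

$$\Gamma=q''\,\frac{7-2\tau}{175\,\tau},$$

which is nonzero for every $\tau$. Theorem 1 with $s=3$ gives $h_A/h_M-1=\Gamma h_A^2+O(n^{-1/2})$. So even an oracle that knows $\vartheta$ and $S$ and uses $h_A$ has relative error of exact order $n^{-2/5}$. By Theorem 2, the selector (6), tuned with any $s>2$, is more accurate than this oracle.

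## 4 Conclusions and extensions

Under C1–C3, the minimax rate for estimating the MISE-optimal bandwidth in local linear quantile regression is (2). It is attained by an explicit rule, and knowledge of $s\le s_0$ can be dispensed with at the cost of a power of $\log\log n$. Sparsity estimation is negligible at the rate $n^{-2/7}$. At the optimal rate it is the limiting factor, unless $\beta<17/4$ and $s>8$.

The results are asymptotic, and we have not studied the finite-sample behaviour of the rule. They do not cover the unweighted criterion, the uniform kernel, or smoothness below $\beta=4$ or $s=2$. These cases, and several covariates, are natural next steps.

## Appendix: Proofs

Constants $c,C$ and all order symbols are uniform over $\mathcal P$, and $n$ is large. Condition C3 implies that $g$ and $f$ are bounded above and away from zero. Put $G(x,e)=\int_0^ep(x,u)\,du$, so that $\int_{-\infty}^ep(x,u)\,du=\tau g(x)+G(x,e)$.

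**Lemma 1** *Let $(\mathbf Z_i,U_i,k_i)$, $i\le m$, be independent and identically distributed, with $|\mathbf Z_i|\le C$ and $0\le k_i\le C$. Put $\mathcal L_i(t)=k_i\{\rho_\tau(U_i-t^\top\mathbf Z_i)-\rho_\tau(U_i)\}$. Suppose that $\mathbb E\mathcal L_1(t)\ge c\varrho^2$ for $|t|=\varrho$, and that $m\varrho^2$ exceeds a sufficiently large constant. Then, with probability at least $1-e^{-c'm\varrho^2}$, every minimizer of $\sum_i\mathcal L_i$ satisfies $|t|<\varrho$.*

*Proof* Let $\Xi=\sup_{|t|\le\varrho}|m^{-1}\sum_i\mathcal L_i(t)-\mathbb E\mathcal L_1(t)|$. Symmetrization and the contraction inequality for Lipschitz maps (Ledoux and Talagrand 1991, Theorem 4.12) give $\mathbb E\Xi\le C\varrho/\sqrt m$. Changing one observation changes $\Xi$ by at most $C\varrho/m$. By the bounded differences inequality, $\Xi<c\varrho^2$ with the stated probability. On this event the convex function $\sum_i\mathcal L_i$ is positive on the sphere $|t|=\varrho$ and zero at the origin. ∎

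### Derivation of (7)

Fix $x$ in the support of $w$, and let $h\ge0$ be small. Write $\mathbf z=(1,z)^\top$. Integrals in $z$ are over $(-1,1)$.

We write $u(h)=O_1(h^k)$ if $|u(h)|+|hu'(h)|\le Ch^k$. A function with bounded Hölder norm of order $k\ge1$ differs from its Taylor polynomial by $O_1(h^k)$. Expansions with such remainders can be added, multiplied and composed with smooth functions.

**Step 1: the population fit.** Let

$$Q_h(z)=z^2\int_0^1(1-\theta)q''(x+\theta hz)\,d\theta,$$

so that $q(x+hz)=q(x)+hzq'(x)+h^2Q_h(z)$. Put $r_h(z)=\alpha_h+\alpha_h^*z-Q_h(z)$, where $(\alpha_h,\alpha_h^*)$ solves

$$\int K(z)\,\mathbf z\,r_h(z)\,\bar p\big(x+hz,h^2r_h(z)\big)\,dz=0,\qquad\bar p(x,e)=\int_0^1p(x,\theta e)\,d\theta .\tag{9}$$

The left side has bounded derivatives up to order two in $(\alpha,\alpha^*,h)$ on bounded sets. Its Jacobian in $(\alpha,\alpha^*)$ is $\int K\mathbf z\mathbf z^\top p(x+hz,h^2r_h)\,dz$, which is uniformly positive definite. At $h=0$ the solution is $(\mu_2q''/2,0)$. The implicit function theorem therefore gives a solution with two bounded derivatives in $h$, and

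$$r_h=r_0+hr_1+O_1(h^2),\qquad r_0(z)=\tfrac12q''(x)(\mu_2-z^2).$$

Condition C3 now gives

$$p(x+hz,h^2r_h)=p+hzp_x+h^2\big(\tfrac12z^2p_{xx}+p_er_0\big)+O_1(h^\sigma).\tag{10}$$

The same expansion holds for $\bar p$, with $p_e/2$ in place of $p_e$. We also have

$$\int Kr_0=\int Kzr_0=0,\qquad\int Kz^2r_0=-\tfrac12\Delta q'',\qquad\int Kr_0^2=\tfrac14\Delta(q'')^2.$$

The terms of order $h$ in the second coordinate of (9) give $p\int Kzr_1=\Delta p_xq''/2$. The first coordinate then gives

$$\int Kr_h=-\frac{h^2}p\Big\{p_x\!\int\! Kzr_1+\frac{p_{xx}}2\!\int\! Kz^2r_0+\frac{p_e}2\!\int\! Kr_0^2\Big\}+O_1(h^\sigma)=h^2D_1+O_1(h^\sigma).$$

Since $\alpha_h=\int KQ_h+\int Kr_h$, Taylor's formula yields

$$\alpha_h=\frac{\mu_2q''}2+h^2D_1+\frac{h^2}6\int Kz^4\int_0^1(1-\theta)^3q^{(4)}(x+\theta hz)\,d\theta\,dz+O_1(h^\sigma).$$

In particular $\alpha_h=\mu_2q''/2+O_1(h^2)$, since $\alpha_h$ has two bounded derivatives and no term of order $h$.

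The function $q''gw$ has compact support and a bounded derivative. Transferring the shift to this function shows that

$$\int q^{(4)}(x+\theta hz)(q''gw)(x)\,dx=\int q^{(4)}q''gw+O_1(h).$$

After an integration by parts we obtain

$$\int\alpha_h^2\,gw=A_0+A_1h^2+O_1(h^\sigma).\tag{11}$$

**Step 2: moments for a fixed number of observations in the window.** Given $|X-x|<h$, put $Z=(X-x)/h$, $\mathbf Z=(1,Z)^\top$ and $U=\varepsilon-h^2r_h(Z)$. The density of $(Z,U)$ is

$$\varphi(z,u)=p\big(x+hz,u+h^2r_h(z)\big)/\bar g,\qquad\bar g=\int g(x+hz)\,dz.$$

This formula also defines a distribution at $h=0$. If the window contains $m$ observations, then before truncation

$$\hat q_h(x)=q(x)+h^2\alpha_h+\hat t_1,$$

where $\hat t\in\mathbb R^2$ minimizes $\sum_{i\le m}K(Z_i)\rho_\tau(U_i-t^\top\mathbf Z_i)$. Define

$$\xi(t)=K(Z)\mathbf Z\,\psi(U-t^\top\mathbf Z),\qquad\nu(t)=-\mathbb E\xi(t),\qquad\Sigma(t)=\operatorname{Cov}\xi(t),$$

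$$H(t)=\nu'(t)=\int K\mathbf z\mathbf z^\top\varphi(z,t^\top\mathbf z)\,dz.$$

By (9), $\nu(0)=0$. The matrix $H(t)$ is uniformly positive definite on a fixed ball $|t|\le t_0$.

Let $\mathcal G$ be the event that all minimizers lie in the ball $|t|\le m^{-1/2}\log m$. Lemma 1 gives $\mathbb P(\mathcal G^c)\le e^{-c\log^2m}$ for large $m$.

**Lemma 2** *Uniformly in $x$ and in small $h$, as $m\to\infty$,*

$$\mathbb E(\hat t_1\mathbb I_{\mathcal G})=\frac{V_1}m+O(m^{-(1+\sigma)/2}),\qquad\mathbb E(\hat t_1^2\mathbb I_{\mathcal G})=\frac{V_2}m+\frac{V_3}{m^2}+O(m^{-1-\sigma/2}).$$

*The coefficients $V_j=V_j(x,h)$ are bounded and satisfy*

$$V_1/\bar g=D_3+O_1(h),\qquad V_2/\bar g=R_0\tau(1-\tau)g/p^2+h^2D_2+O_1(h^\sigma),$$

$$V_3(x,h)=V_3(x,0)+O(h^{\sigma-2}).$$

*Proof* *(i) The density of the score.* The characteristic function $\Phi_t(\omega)$ of $\xi(t)$ is the sum of two integrals

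$$\int\exp\{i\,j\,K(z)\,\omega^\top\mathbf z\}\,a_j(z)\,dz,\qquad j\in\{\tau,\tau-1\}.$$

The amplitudes $a_j$ are linear combinations of $g(x+hz)/\bar g$ and $G(x+hz,h^2r_h+t^\top\mathbf z)/\bar g$. They have bounded $C^1$ norms for $|t|\le t_0$.

Let $d$ be the degree of $K$. For a unit vector $\omega$, the polynomial $K(z)\omega^\top\mathbf z$ is non-constant by C1. By compactness, $(-1,1)$ splits into a bounded number of intervals on each of which its first derivative is monotone and one derivative of order between $1$ and $d+1$ is at least $c$ in absolute value.

On such an interval, if that order is $l$, van der Corput's lemma bounds the integral by $C|\omega|^{-1/l}(\sup|a_j|+\int|a_j'|)$ (Stein 1993, Sect. VIII.1.2). This gives the first of the bounds

$$|\Phi_t(\omega)|\le C|\omega|^{-1/(d+1)},\qquad1-|\Phi_t(\omega)|^2\ge c\min(1,|\omega|^2).\tag{12}$$

The second follows from the first and from $1-|\Phi_t(l\omega)|^2\le l^2(1-|\Phi_t(\omega)|^2)$ for integers $l$. It implies that $\Sigma(t)$ is uniformly positive definite.

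For large $k$, a sum of $k$ independent copies of $\xi(t)$ therefore has a continuous density $\pi_{k,t}$. The local Edgeworth expansion (Bhattacharya and Ranga Rao 1976, Theorem 19.2) states that, uniformly in $u\in\mathbb R^2$,

$$k\,\pi_{k,t}\big(-k\nu(t)+\sqrt k\,u\big)=\sum_{j=0}^3k^{-j/2}\mathcal E_j(u;t)+O(k^{-2}).\tag{13}$$

Here $\mathcal E_0$ is the $N(0,\Sigma(t))$ density. Each $\mathcal E_j$ is $\mathcal E_0$ times a polynomial with the parity of $j$, whose coefficients are smooth functions of the cumulants. The term $\mathcal E_1$ is a linear combination of third derivatives of $\mathcal E_0$.

The remainder in (13) is also uniform in $t$, $x$, $h$ and the distribution. Indeed, in the Fourier inversion integral, the Taylor expansion of $\log\Phi_t$ near zero uses only the bounds on $\xi(t)$ and $\Sigma(t)$. The rest of the integral is exponentially small by (12).

*(ii) The density of $\hat t$.* Almost surely the $Z_i$ are distinct and no three data points are collinear. The set of minimizers then contains a line through exactly two data points. The line $t$ through points 1 and 2 is a minimizer if and only if

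$$\sum_{i\ge3}\xi_i(t)=-W,\qquad W=v_1K(Z_1)\mathbf Z_1+v_2K(Z_2)\mathbf Z_2,$$

for some $v\in[\tau-1,\tau]^2$. It is the unique minimizer if $v$ is an interior point. For $|t|\le t_0$, boundary values of $v$ have probability zero, because the sum has a density given the first two points.

Thus, up to null sets, $\mathcal G$ is the disjoint union, over pairs of points, of the events that the line through the pair is a minimizer and lies in the ball defining $\mathcal G$.

The map $t\mapsto(U_1,U_2)$ has Jacobian $|z_1-z_2|$, and the map $v\mapsto W$ has Jacobian $K(z_1)K(z_2)|z_1-z_2|$. So, on that ball, $\hat t$ has the density

$$m(m-1)\int\pi_{m-2,t}(-W)\,d\Pi_t,\qquad d\Pi_t=\tfrac12(z_1-z_2)^2\prod_{i=1}^2K(z_i)\varphi(z_i,t^\top\mathbf z_i)\,dz_i\,dv_i .\tag{14}$$

The total mass of $\Pi_t$ is $\det H(t)$.

*(iii) Expansion.* Put $\lambda=m^{-1/2}$. By (13) and (14), the density of $\hat t/\lambda$ on $|y|\le\log m$ is $F(\lambda,y)+O(m^{-2})$, where

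$$F(\lambda,y)=\frac{1-\lambda^2}{1-2\lambda^2}\sum_{j=0}^3\frac{\lambda^j}{(1-2\lambda^2)^{j/2}}\int\mathcal E_j(u;\lambda y)\,d\Pi_{\lambda y},$$

$$u=(1-2\lambda^2)^{1/2}\int_0^1H(\theta\lambda y)\,y\,d\theta-\frac{\lambda W}{(1-2\lambda^2)^{1/2}} .$$

The matrix $H(t)$, the cumulants of $\xi(t)$ and the density of $\Pi_t$ have bounded Hölder norms of order $\sigma$ in $t$. Also $|u|\ge c|y|-C$. Hence $F(\cdot,y)$ has Hölder norm of order $\sigma$ at most $Ce^{-c|y|^2}$ on $\{|\lambda|\le1/2,\ |\lambda y|\le t_0\}$, and

$$F(\lambda,y)=F_0(y)+\lambda F_1(y)+\lambda^2F_2(y)+O(\lambda^\sigma e^{-c|y|^2}).$$

The function $F_0$ is the centred normal density with covariance $H^{-1}\Sigma H^{-1}$, evaluated at $t=0$. Each $F_j$ is $F_0$ times a polynomial. Since $F(-\lambda,-y)=F(\lambda,y)$, the function $F_j$ has the parity of $j$.

We integrate against $y_1$ and $y_1^2$, noting that $m^{-2}\log^4m=O(\lambda^3)$. This gives the two moment expansions, with

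$$V_1=\int y_1F_1,\qquad V_2=\int y_1^2F_0,\qquad V_3=\int y_1^2F_2.$$

The parameters of $F_j$ are smooth functions of finitely many integrals $\bar g^{-1}\int z^iK^l(z)\,a(z)\,dz$. Here $a(z)$ is $g(x+hz)$, or one of $G,p,\dots,\partial_e^jp$ evaluated at $(x+hz,h^2r_h(z))$. For $j=1$, these integrals have bounded derivatives in $h$, so $V_1(x,h)=V_1(x,0)+O_1(h)$. For $j=2$, they differ from their values at $h=0$ by $O(h^{\sigma-2})$. This proves the assertion about $V_3$.

*(iv) The value of $V_1$ at $h=0$.* Now $Z$ is uniform and independent of $U$, and $\bar g=2g$. At $t=0$,

$$H=\tfrac12f\operatorname{diag}(1,\mu_2),\qquad\Sigma=\tfrac12\tau(1-\tau)\operatorname{diag}(R_0,R_2),\qquad\frac{\partial\Sigma_{ij}}{\partial t_l}=\tfrac12(1-2\tau)f\int K^2\mathbf z_i\mathbf z_j\mathbf z_l .$$

Change variables to $\bar y=\nu(\hat t)/\lambda$. The Jacobian cancels the mass of $\Pi_t$. Up to terms whose first moments are $O(\lambda^2)$, the density of $\bar y$ is

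$$\mathcal E_0+\lambda\Big\{-\bar W^\top\nabla\mathcal E_0+\frac12\sum_{i,j,l}\frac{\partial\Sigma_{ij}}{\partial\nu_l}\,\bar y_l\,\partial_i\partial_j\mathcal E_0+\mathcal E_1\Big\}.$$

All coefficients are evaluated at $t=0$, and $\bar W$ is the mean of $W$ under the normalized measure $\Pi_0$.

Under this measure, $z_1$ has density $K(z)(z^2+\mu_2)/(2\mu_2)$, so $\bar W_1=(\tau-\frac12)\bar R$. The displayed matrices give $\sum_j\partial\Sigma_{1j}/\partial\nu_j=(1-2\tau)\bar R$. The term $\mathcal E_1$ has zero first moments. Integration by parts therefore gives

$$m\,\mathbb E\{\nu_1(\hat t)\mathbb I_{\mathcal G}\}\to\bar W_1+\sum_j\frac{\partial\Sigma_{1j}}{\partial\nu_j}=\tfrac12(1-2\tau)\bar R .$$

On the other hand,

$$\nu_1(t)=\tfrac12ft_1+\frac{p_e}{4g}(t_1^2+\mu_2t_2^2)+O(|t|^3),\qquad m\,\mathbb E\{(\hat t_1^2+\mu_2\hat t_2^2)\mathbb I_{\mathcal G}\}\to\frac{2\tau(1-\tau)\bar R}{f^2}.$$

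Solving for the mean of $\hat t_1$ yields $V_1(x,0)=2gD_3$.

*(v) The expansion of $V_2$.* Let $\mathbf u=\{\bar gH(0)\}^{-1}(1,0)^\top$. Computing $\mathbb E\{\psi(U)^2\mid Z\}$ gives

$$V_2/\bar g=\int K^2(\mathbf u^\top\mathbf z)^2\big\{\tau(1-\tau)g(x+hz)+(1-2\tau)G(x+hz,h^2r_h)\big\}\,dz .$$

By (10), the entries of $\bar gH(0)$ in positions $(1,1)$, $(1,2)$ and $(2,2)$ are

$$p+\tfrac12h^2\mu_2p_{xx}+O_1(h^\sigma),\qquad h\mu_2p_x+O_1(h^\sigma),\qquad\mu_2p+O_1(h^2).$$

Hence

$$\mathbf u^\top\mathbf z=\frac1p\Big\{1-hz\frac{p_x}p+h^2\mu_2\Big(\frac{p_x^2}{p^2}-\frac{p_{xx}}{2p}\Big)\Big\}+O_1(h^\sigma).$$

Also $G(x+hz,h^2r_h)=h^2pr_0+O_1(h^3)$. Expanding $g(x+hz)$ and multiplying out gives the stated formula. ∎

**Step 3: the MISE and its minimizer.** For $h\in\mathcal H_n$, the number $m$ is binomial with mean $N=nh\bar g\ge cn^{1/2}$. Because of the truncation, the events $\{|m-N|>N/2\}$ and $\mathcal G^c$ contribute less than any power of $1/n$ to the mean squared error. Outside these events the truncation is inactive.

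On $\{|m-N|\le N/2\}$, the expectations of $m^{-1}$ and $m^{-2}$ are $N^{-1}+(1-h\bar g)N^{-2}+O(N^{-3})$ and $N^{-2}+O(N^{-3})$. By Lemma 2, the mean squared error at $x$ is

$$h^4\alpha_h^2+\frac{V_2/\bar g+2h^2\alpha_hV_1/\bar g}{nh}+\frac{V_4(x)+O(h^{\sigma-2})}{(nh)^2}+O\big((nh)^{-1-\sigma/2}+h^2(nh)^{-(1+\sigma)/2}\big),$$

where $V_4=\{V_2(x,0)+V_3(x,0)\}/(2g)^2$ is bounded and does not depend on $h$.

We integrate against $gw$ and use (11). First, $M(h)=\{A_0h^4+B_0/(nh)\}\{1+o(1)\}$ uniformly on $\mathcal H_n$. Therefore $h_M/h_A\to1$. Second, for $h\in[h_A/2,2h_A]$, where $(nh)^{-1}\asymp h^4$,

$$M(h)=A_0h^4+\frac{B_0}{nh}+A_1h^6+B_1\frac hn+\mathcal R(h)+O(h^{6+\sigma}),\qquad|h\mathcal R'(h)|\le Ch^{4+\sigma}.\tag{15}$$

The term $(nh)^{-2}\int V_4gw$ and all the $O_1$ remainders have been included in $\mathcal R$.

With $h=h_Ae^v$, the four explicit terms in (15), divided by $A_0h_A^4$, equal

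$$e^{4v}+4e^{-v}+h_A^2\Big(\frac{A_1}{A_0}e^{6v}+\frac{4B_1}{B_0}e^v\Big).$$

The second derivative of this function lies in $[c,C]$. By (5), its first derivative at $v=-\Gamma h_A^2$ is $O(h_A^4)$.

Let $h_*=h_A\exp(-\Gamma h_A^2)$ and $u=\log(h/h_*)$. Since $h_A^\sigma\le C\gamma_n$ and $h_A^{2+\sigma}\asymp\gamma_n^2$, we obtain

$$cu^2-C\gamma_n^2\le\frac{M(h)-M(h_*)}{A_0h_A^4}\le Cu^2+C\gamma_n^2 .\tag{16}$$

At $h=h_M$ the middle expression is at most $Cn^{-6/5}\le C\gamma_n^2$. Thus $u=O(\gamma_n)$, which is (7). ∎

### Errors of the curvature and sparsity estimators

Let $\eta=q-\tilde q$. Fix a compact interval $I\subset(0,1)$ containing the support of $w^*$.

**Lemma 3** *With probability tending to one, uniformly over $\mathcal P$, the following bounds hold on $I$:*

$$|\eta^{(j)}|\le Ch_1^{4-j}\ \ (j\le4),\qquad|\tilde g^{(j)}-g^{(j)}|\le Ch_2^{\sigma-j}\ \ (j\le2),\qquad\|\tilde g\|_\sigma\le C,$$

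$$|\tilde p-p|\le Cn^{-1/4},\qquad|\tilde p_x-p_x|+|\tilde p_e-p_e|\le Cn^{-1/8},\qquad|\tilde p_{xx}-p_{xx}|\le Cn^{-(\sigma-2)/10}.$$

*Proof* Let $P_k$ be the cubic Taylor polynomial of $q$ at $x_k$. Let $t$ be the coefficient vector of $P-P_k$ in powers of $(x-x_k)/h_1$. In the $k$th window, $Y-P_k(X)=\varepsilon+O(h_1^4)$. For small $|t|$, the expected loss of $P$ therefore exceeds that of $P_k$ by at least $c|t|^2-Ch_1^4|t|$.

With probability tending to one, every window contains at least $cnh_1$ observations. Apply Lemma 1 with $\varrho=C'h_1^4$ and $C'$ large. Since $nh_1^9=\log n$, a union bound shows that the coefficients of all the $\hat P_k-P_k$ are $O(h_1^4)$. Thus $(\hat P_k-q)^{(j)}=O(h_1^{4-j})$ on each window. Leibniz's rule gives the bounds on $\eta$, on an interval slightly larger than $I$.

Given the first part of the sample, $(X,\tilde\varepsilon)$ has density $p^*(x,e)=p(x,e-\eta(x))$. This density has bounded Hölder norm of order $\sigma$ near $I\times\{0\}$. By the chain rule, at $e=0$ its derivatives of orders $0$, $1$ and $2$ differ from those of $p$ by $O(h_1^4)$, $O(h_1^3)$ and $O(h_1^2+h_1^{4(\sigma-2)})$.

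A derivative of order $j\le2$ of $\tilde p$ or $\tilde g$ has bias $O(h_2^{\sigma-j})$ for the corresponding derivative of $p^*$ or $g$. Bernstein's inequality on a grid of polynomial size bounds the stochastic errors, uniformly on $I$, by

$$Ch_2^{-j}\Big(\frac{\log n}{nh_2^2}\Big)^{1/2}=Ch_2^{3-j}\sqrt{\log n}\qquad\text{and}\qquad Ch_2^{-j}\Big(\frac{\log n}{nh_2}\Big)^{1/2}=o(h_2^{3-j}),$$

respectively. The latter bound also holds for $j=3$, and $\|\mathbb E\tilde g\|_\sigma\le C\|g\|_\sigma$. These estimates give the lemma. ∎

From now on we condition on the first two parts of the sample and assume the bounds of Lemma 3. For a bounded function $a$ supported in $I$,

$$\mathbb E\{T_ia(X_i)\}=-\int a(x)\,\frac{G(x,-\eta(x))}{\tilde p(x,0)}\,dx=\int a\,(\eta+\zeta),\qquad\sup_I|\zeta|\le Ch_1^4n^{-1/4}\le n^{-2/3},\tag{17}$$

where $\zeta$ does not depend on $a$.

**Curvature.** Let $\mathbf c_k$ be the vector of Fourier coefficients of $\omega_kq''$ up to degree $J$, and let $\mathbf e_k=\int\zeta\boldsymbol\phi_k$. By (17) and integration by parts, $\mathbb E\mathbf a_{ki}=\mathbf c_k+\mathbf e_k$.

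The functions $\omega_k$ and $\omega_kq''$ have two bounded derivatives, and trigonometric projection commutes with differentiation. So, for $k,l\in\{1,2\}$ and every vector $\mathbf v$,

$$\|\mathbf v^\top\boldsymbol\phi_k\|_{L^2}\le CJ^2|\mathbf v|,\qquad\|\mathbf c_l^\top\boldsymbol\phi_k\|_{L^2}\le C .\tag{18}$$

Consequently $|\mathbf e_k|\le CJ^2n^{-2/3}$ and $|\mathbf e_k^\top\mathbf c_l|\le Cn^{-2/3}$. Since $J\le Cn^{2/17}$, the first term of (3) has mean $\mathbf c_1^\top\mathbf c_2+O(n^{-2/3})$.

By Parseval's identity, $\int(q'')^2\tilde gw-\mathbf c_1^\top\mathbf c_2$ is the inner product of the projection errors of $\omega_1q''$ and $\omega_2q''$. Jackson's inequality bounds it by

$$CJ^{-\min(\sigma,\beta_*-2)}J^{-(\beta_*-2)}.$$

If $\sigma\ge9/4$, this is $O(n^{-4(\beta_*-2)/(4\beta_*+1)})=O(\delta_n)$. If $\sigma<9/4$, it is $O(J^{-4})=O(n^{-4/9})=O(\delta_n)$.

The remaining terms of (3) have mean

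$$\int(\tilde q'')^2(g-\tilde g)w=\int(q'')^2(g-\tilde g)w+O(h_1^2h_2^\sigma),$$

and $h_1^2h_2^\sigma\le\gamma_n$. Their variance is $O(n^{-1})$. Hence $\hat\vartheta$ has bias $O(\delta_n)$.

It remains to bound the variance of the $U$-statistic in (3). By (18),

$$\|(\mathbf c_l+\mathbf e_l)^\top\boldsymbol\phi_k\|_{L^2}\le C(1+J^4n^{-2/3})\le C,$$

so the linear terms of its Hoeffding decomposition have variance $O(n^{-1})$. The covariance matrices of $\mathbf a_{1i}$ and $\mathbf a_{2i}$ have operator norm $O(J^4)$. The degenerate term therefore has variance at most

$$Cn^{-2}\operatorname{tr}(\operatorname{Cov}\mathbf a_{1i}\operatorname{Cov}\mathbf a_{2i})\le CJ^9/n^2=O(\delta_n^2).$$

We conclude that

$$\hat\vartheta-\vartheta=O_P(\delta_n).\tag{19}$$

**Sparsity.** Let $b\to0$. The moment conditions on $L$ give

$$\mathbb E\{\kappa(X_i)L_b(\tilde\varepsilon_i)\}=\int\kappa(x)\,p(x,-\eta(x))\,dx+O(b^s)=\int\kappa\,(p-p_e\eta)+O(b^s+h_1^8).$$

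By (17), the term containing $T_i$ cancels $-\int\kappa p_e\eta$ up to $O(h_1^4n^{-1/8}+n^{-2/3})=O(n^{-1/2})$. Therefore

$$\mathbb E\hat S_b=\int\frac w{\tilde f^2}-2\int\frac w{\tilde f^3}\,\frac g{\tilde g}\,(f-\tilde f)+O(b^s+n^{-1/2})=S+O(b^s+n^{-1/2}).\tag{20}$$

The last step is a Taylor expansion of $f^{-2}$ about $\tilde f$. It uses the fact that $f-\tilde f$ and $g/\tilde g-1$ are $O(n^{-1/4})$.

The independent summands in (4) are bounded by $C/b$, and

$$n_3b\operatorname{Var}\hat S_b\to4\int L^2\int\frac{w^2}{gf^5}.\tag{21}$$

**Proof of Theorem 2** The integrands in $A_1$ and $B_1$ are smooth functions of $q'',q''',g,g',g'',p,p_x,p_{xx},p_e$. By Lemma 3, $A_1$ and $B_1$ are estimated with error $O(n^{-(\sigma-2)/10})$. This error is multiplied by $h_A^2\asymp n^{-2/5}$, and so contributes $O(\gamma_n)$. Whenever $\hat S_b$ is consistent, (7) and (19) give

$$\log\frac{\hat h}{h_M}=\frac{\hat S_b-S}{5S}\{1+o_P(1)\}+O_P(\delta_n).\tag{22}$$

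(a) By (20) and (21), $\hat S_b-S=O_P(n^{-s/(2s+1)})$. The two claims follow from (22) and (16).

(b) By Bernstein's inequality, for each $b\in\mathcal B$,

$$\mathbb P\big(|\hat S_b-\mathbb E\hat S_b|>\tfrac14\ell_n(nb)^{-1/2}\big)\le2e^{-c\ell_n^2}.$$

Since $\mathcal B$ has $O(\log n)$ elements, none of these events occurs, with probability tending to one.

Let $b^*$ be the largest $b\in\mathcal B$ for which the bias bound $C(b^s+n^{-1/2})$ in (20) is at most $\frac14\ell_n(nb)^{-1/2}$. Then $b^*\asymp(\ell_n^2/n)^{1/(2s+1)}$, and $|\hat S_b-S|\le\frac12\ell_n(nb)^{-1/2}$ for all $b\le b^*$ in $\mathcal B$. Hence $\hat b\ge b^*$, and

$$|\hat S_{\hat b}-S|\le|\hat S_{\hat b}-\hat S_{b^*}|+|\hat S_{b^*}-S|\le\tfrac32\ell_n(nb^*)^{-1/2}.$$

Now apply (22).

(c) The assumptions imply $b=o(n^{-1/(2s+1)})$. Thus both the bias in (20) and $\delta_n$ are $o((nb)^{-1/2})$. Lyapunov's condition holds for (4), because the summands are $O(1/b)$ and $nb\to\infty$. The claim follows from (21) and (22). ∎

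### Derivation of (8)

For probability measures $\mathbb Q_0,\mathbb Q_1$ and any event $E$, the Cauchy–Schwarz inequality gives $\mathbb Q_1(E)^2\le(1+\chi^2)\,\mathbb Q_0(E)$, where $\chi^2=\chi^2(\mathbb Q_1,\mathbb Q_0)$ is the chi-squared divergence. So

$$\max\{\mathbb Q_0(E),\mathbb Q_1(E^c)\}\ge\frac1{4(1+\chi^2)}.$$

It therefore suffices to find $P_0$ and alternatives in $\mathcal P$ with two properties. Their values of $\log h_M$ must differ from that of $P_0$ by at least $5t$ times the claimed rate. A mixture of their $n$-fold products must have bounded divergence from $P_0^n$.

Let $\phi$ be an even $C^\infty$ function supported in $[-1,1]$, with $\phi(0)=1$ and $\int\phi=0$. Below, $c_0$ is a small constant and $T$ is a large one. The constants $c,C$ do not depend on $T$.

**The sparsity term.** Let $P_0\in\mathcal P(\beta,s,\Lambda/2)$ have density $p_0(x,e)$. With $b=Tn^{-1/(2s+1)}$, define $P_1$ by keeping $q$ and taking

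$$p_1(x,e)=p_0(x,e)+c_0b^s\phi(e/b).$$

The perturbation integrates to zero on each half-line, so $g$ and the conditional $\tau$-quantile are unchanged. Its Hölder norms of orders $s$ and $\sigma$ are $O(c_0)$, so $P_1\in\mathcal P$ for small $c_0$. Moreover,

$$1+\chi^2(P_1^n,P_0^n)\le\exp(Cnb^{2s+1})=\exp(CT^{2s+1}).$$

The curvature and the functions $p_x,p_{xx},p_e$ at $e=0$ are unchanged, while $p(x,0)$ increases by $c_0b^s$. So $S$ decreases by at least $cb^s$, and $\Gamma h_A^2$ changes by $o(b^s)$. By Theorem 1,

$$\log h_M(P_0)-\log h_M(P_1)\ge cb^s-C\gamma_n\ge(cT^s-C)\,n^{-s/(2s+1)}.$$

Taking $T$ large proves the second assertion of Theorem 3. It also proves (8) when $s/(2s+1)\le4(\beta-2)/(4\beta+1)$.

**The curvature term.** In the remaining case, $\beta<17/4$ and $\gamma_n=o(\delta_n)$. We use a random-sign construction, as in Bickel and Ritov (1988).

Let $P_0$ be the reference model and $a=Tn^{-2/(4\beta+1)}$. Choose $k\asymp1/a$ disjoint intervals $(y_j-a,y_j+a)$ inside a fixed interval on which $w$ is bounded away from zero. For $\theta\in\{-1,1\}^k$, let $P_\theta$ be obtained from $P_0$ by replacing $q$ with $x^2+d_\theta(x)$, where

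$$d_\theta(x)=c_0a^\beta\sum_j\theta_j\,\phi\big((x-y_j)/a\big).$$

Since $\int\phi=0$,

$$\vartheta(P_\theta)-\vartheta(P_0)=4\int w''d_\theta+\int(d_\theta'')^2w\ge ca^{2(\beta-2)}-Ca^{\beta+1}.$$

The last term is negligible because $\beta<5$. Also $\|d_\theta\|_\beta=O(c_0)$, so $P_\theta\in\mathcal P$ for small $c_0$.

The value of $S$ is unchanged. The constant $\Gamma$ changes by $O(a^{\beta-3})$, and $n^{-2/5}a^{\beta-3}=o(n^{-1/2})$ because $a\le Tn^{-1/9}$. Theorem 1 therefore separates $\log h_M(P_\theta)$ from $\log h_M(P_0)$ by at least $cT^{2(\beta-2)}\delta_n$, uniformly in $\theta$.

Finally, let $\mathbb Q_1$ be the uniform mixture of the $P_\theta^n$, and put $u=c_0^2a^{2\beta+1}\int\phi^2$. For independent uniform sign vectors $\theta,\theta'$, the inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

$$1+\chi^2(\mathbb Q_1,P_0^n)=\mathbb E\Big(\int_0^1e^{d_\theta d_{\theta'}}\Big)^n\le e^{Cna^{4\beta}}\cosh(nu)^k\le\exp\big(Cna^{4\beta}+Cn^2a^{4\beta+1}\big).$$

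The right side is bounded in $n$. Taking $T$ large completes the proof of Theorem 3. ∎
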